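# GAUSSIAN APPROXIMATION AND MULTIPLIER BOOTSTRAP FOR STOCHASTIC INTEGRALS OF NON-STATIONARY TIME SERIES

Claude

*Autonomous unpublished manuscript*

Unit root and cointegration statistics depend on the stochastic integrals $\sum S_{j-1}X_j^T$ of an error process, as well as on its partial sums $S_k$. Closeness of the partial sums alone cannot control these integrals to better than $n^{3/4}$. We construct one Gaussian coupling with error $o(n^{1/p})$ for the sums and $o(n^{1/2+1/p})$ for the integrals. The process is a non-stationary causal series of fixed dimension with non-degenerate block covariances and uniformly integrable $p$th moments, $p\ge4$. Its cumulative functional dependence measure decays like $j^{-\chi}$ with $\chi>(p-2)/4$. The same coupling approximates, with error $o_P(n^{1/p-1/2})$, all diffusion-scale recursions with bounded smooth coefficients driven by the series. A block Gaussian multiplier bootstrap, with an estimated drift and suitable block lengths, attains the same rates from one sample path. The exponents cannot be improved, and for $\chi<(p-2)/4$ no resampling scheme attains them uniformly in Wasserstein distance.

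**Key Words and Phrases:** Gaussian approximation, Multiplier bootstrap, Non-stationary multiple time series, Rough paths, Stochastic integrals, Unit root testing

## 1. Introduction

Let $X_i\in\mathbb R^d$ have mean zero and put $S_k=X_1+\dots+X_k$. For i.i.d. scalar variables with $p>2$ moments, Komlós, Major and Tusnády (1975/76, [14]) coupled $S_k$ with a Gaussian random walk at the optimal rate $o(n^{1/p})$. Berkes, Liu and Wu (2014, [2]) reached this rate for stationary scalar time series, and Karmakar and Wu (2020, [12]) for non-stationary vector series. Li and Wu (2026, [15]) found the sharp dependence exponent in the stationary case.

Many statistics are not controlled by such theorems. Least squares estimation with an integrated regressor involves
$$\mathbb S_k=\sum_{j\le k}S_{j-1}X_j^T. \tag{1.1}$$
Karmakar and Wu (2017, [11], Section 7) proposed to transfer the invariance principle to the trace of (1.1) by summation by parts, and to simulate the result with a multiplier bootstrap. They also suggested an extension to matrix autoregressions.

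There are two obstacles. The first is the drift that serial correlation creates in (1.1); see Phillips (1987, [17]). The second is that, for $d\ge2$, two Gaussian walks can stay within $O_P(\sqrt{\log n})$ of each other while their integrals differ by $n^{3/4}$ (Proposition 2.3). An optimal coupling of the sums can therefore be a poor coupling of the integrals.

Weak convergence of (1.1) is classical; see Hansen (1992, [10]). Its rough path form, with consequences for recursions, is in Breuillard, Friz and Huesmann (2009, [4]) and Kelly (2016, [13]). The closest strong approximation that we know is by Friz and Kifer (2021, [9]). For bounded stationary mixing sequences they approximate normalized sums, integrals and recursions almost surely with error $O(n^{-\delta})$, for some $\delta>0$. Davie (2014, [7]) and Flint and Lyons (2015, [8]) use couplings of KMT type to simulate equations whose noise is already Brownian.

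On the statistical side, Rho and Shao (2019, [19]) prove consistency of a bootstrap unit root test for piecewise locally stationary errors. The bootstrap couplings of partial sums in [11] and in Bonnerjee, Karmakar and Wu (2024, [3]) have error of roughly $n^{1/4}$.

### 1.1. Results and applications

Under the moment, dependence and non-degeneracy conditions of Section 2, we show that passing from sums to stochastic integrals costs nothing in relative accuracy. The rate $n^{1/p-1/2}$ holds for the normalized integrals and for smooth non-linear recursions driven by the series. It continues to hold when all covariances are estimated from one sample path. No local stationarity is assumed. The applications are an explicit diffusion approximation and a bootstrap for multivariate unit root statistics.

### 1.2. Organization of the article

Section 2 states the Gaussian approximation, and Section 3 applies it to recursions. Section 4 gives the bootstrap and the lower bounds. Section 5 treats unit roots. All proofs are in Section 6.

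### 1.3. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|U\|_s=(E|U|^s)^{1/s}$. For a sequence $x$ and an integer interval $I$, put
$$x_I=\sum_{i\in I}x_i,\qquad \mathrm{osc}_I\,x=\max_{J\subset I}|x_J|,\qquad [x]_I=\sum_{i,j\in I,\ i<j}x_ix_j^T,\qquad [x]_I^\circ=[x]_I-E[x]_I,$$
where $J$ ranges over intervals. Without a subscript, osc refers to the whole index set. Intervals $((j-1)2^\ell,j2^\ell]$ are called dyadic.

## 2. Functional dependence and Gaussian approximation

### 2.1. The functional dependence measure and assumptions

Let $\epsilon_i$, $i\in\mathbb Z$, be i.i.d. elements of a Polish space, and let
$$X_i=H_i(\mathcal F_i)\in\mathbb R^d,\qquad \mathcal F_i=(\dots,\epsilon_{i-1},\epsilon_i),\qquad i\ge1. \tag{2.1}$$
A subscript $(s)$ means that $\epsilon_s$ is replaced by an independent copy. Following Wu (2005, [21]), set
$$\delta_{j,p}=\sup_i\|X_i-X_{i,(i-j)}\|_p,\qquad \Theta_{j,p}=\sum_{k\ge j}\delta_{k,p}.$$

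**(2.A)** $EX_i=0$, and $(|X_i|^p)_{i\ge 1}$ is uniformly integrable for some $p\ge4$.

**(2.B)** $\Theta_{j,p}\le C(1+j)^{-\chi}$ for all $j\ge0$.

**(2.C)** For some $\lambda>0$ and $l_*$, $\mathrm{Var}(X_I)\succeq\lambda|I|\,\mathrm{Id}$ whenever $|I|\ge l_*$.

The upper bounds also require
$$\chi>(p-2)/4. \tag{2.2}$$
They are uniform over processes that share the constants and the modulus of uniform integrability. In particular, $H_i$ may depend on $n$.

### 2.2. Sums and stochastic integrals

Let $P_iU=E(U|\mathcal F_i)-E(U|\mathcal F_{i-1})$ and define
$$D_i=\sum_{j\ge i}P_iX_j,\qquad \Sigma_i=E D_iD_i^T,\qquad \gamma_j=\sum_{1\le i<j}EX_iX_j^T. \tag{2.3}$$
The matrices $\Sigma_i$ are those of Wu and Zhou (2011, [22]). In the stationary case they equal the long-run covariance. For i.i.d. standard normal vectors $Z_i$, put
$$g_i=\Sigma_i^{1/2}Z_i,\qquad G_k=\sum_{i\le k}g_i,\qquad \mathbb G_k=\sum_{j\le k}(G_{j-1}g_j^T+\gamma_j).$$

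**Theorem 2.1.** *Assume (2.A)–(2.C) and (2.2). For each $n$, the sequences $(X_i)$ and $(Z_i)$ can be defined on one probability space so that*
$$E\max_{k\le n}|S_k-G_k|=o(n^{1/p}), \tag{2.4}$$
$$E\max_{k\le n}|\mathbb S_k-\mathbb G_k|=o(n^{1/2+1/p}). \tag{2.5}$$

**Comment 2.2.** For $p\ge 4$, condition (2.2) is weaker than the condition $\chi>\chi_0(p)$ of [11, 12]. We do not claim that it is necessary for Theorem 2.1. For the sums of a stationary process, $\chi>1/2-1/p$ suffices [15]. Condition (2.2) is, however, the threshold for the bootstrap (Theorem 4.2). We do not treat $p<4$ or degenerate covariances.

The next result shows that, for $p>4$, (2.5) does not follow from a bound such as (2.4).

**Proposition 2.3.** *For $n=4^\nu$ there are standard Gaussian random walks $G,G'$ in $\mathbb R^2$ with $\max_{k\le n}|G_k-G'_k|=O_P(\sqrt{\log n})$ and*
$$\liminf_{\nu\to\infty} P\big(|\mathbb G_n-\mathbb G_n'|\ge cn^{3/4}\big)\ge1/2$$
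*for some $c>0$.*

## 3. Application: Non-linear recursions

Let $\mu:\mathbb R^e\to\mathbb R^e$ and $V=(V_1,\dots,V_d):\mathbb R^e\to\mathbb R^{e\times d}$. Consider
$$y_k=y_{k-1}+n^{-1}\mu(y_{k-1})+n^{-1/2}V(y_{k-1})X_k. \tag{3.1}$$
This covers nearly integrated autoregressions, iterated sums of every order, and sums $n^{-1/2}\sum\phi(S_{j-1}/\sqrt n)X_j$. For a matrix $c$, put $V^{(2)}(y)c=\sum_{r,s}c_{rs}\,DV_s(y)V_r(y)$. The Gaussian analogue of (3.1) is
$$z_k=z_{k-1}+n^{-1}\{\mu(z_{k-1})+V^{(2)}(z_{k-1})\gamma_k\}+n^{-1/2}V(z_{k-1})g_k,\qquad z_0=y_0. \tag{3.2}$$

**Theorem 3.1.** *Assume (2.A)–(2.C) and (2.2). The coupling of Theorem 2.1 can be chosen, independently of the coefficients, so that*
$$\max_{k\le n}|y_k-z_k|=o_P(n^{1/p-1/2}). \tag{3.3}$$
*The bound holds simultaneously for all $y_0$ and all $C^3$ coefficients $\mu,V$ whose derivatives of orders $0$ to $3$ are bounded by a given constant. It also holds for fixed $y_0$ and any fixed $C^3$ coefficients such that $\max_{k\le n}|z_k|=O_P(1)$.*

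**Comment 3.2.** Recursion (3.2) is the Euler scheme of
$$dz=\{\mu(z)+V^{(2)}(z)\gamma_{\lceil nt\rceil}\}\,dt+V(z)\Sigma_{\lceil nt\rceil}^{1/2}\,dB.$$
For coefficients bounded as above, the Euler error is $O_P(n^{-1/2})$, so (3.3) is a diffusion approximation. The fields $V_r$ need not commute or be elliptic.

## 4. A block Gaussian multiplier resampling procedure

Choose powers of two $m\asymp n^\theta$ and $M\asymp n^{\theta'}$ with
$$\max\Big\{\frac1{2\chi+1},\frac1{p-1}\Big\}<\theta<\theta'<\frac2p. \tag{4.1}$$
This is possible exactly when (2.2) holds. Put $B_j=((j-1)m,jm]$, $B_0=\emptyset$ and $L_f=((f-1)M,fM]$. Let $\hat X_1,\dots,\hat X_n$ be the observations or residuals.

**Algorithm.**

1. For each complete block $L_f$, compute
$$\hat\Delta_f=\frac1M\sum_{B_j\subset L_f}\big(\hat X_{B_j}\hat X_{B_j}^T+\hat X_{B_{j-1}}\hat X_{B_j}^T+\hat X_{B_j}\hat X_{B_{j-1}}^T\big).$$
Raise all eigenvalues below $1/\log n$ to that level, and let $\hat\sigma_f$ be the square root of the result.
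2. For $k\in B_j$, put $\hat\gamma_k=\sum_{i\in B_{j-1}\cup B_j,\ i<k}\hat X_i\hat X_k^T$.
3. Draw i.i.d. standard normal vectors $Z_k^*$ independently of the data. For $k\in L_f$, put $g_k^*=\hat\sigma_fZ^*_k$ and $\gamma_k^*=\hat\gamma_{L_f}/M$. In a final incomplete block, set both to zero.
4. Form $G^*$, $\mathbb G^*$ and $z^*$ from $(g^*,\gamma^*)$ in place of $(g,\gamma)$.

Step 1 is a block form of the variance estimators in [11, 3]. Step 2 estimates the drift, including its antisymmetric part.

**Theorem 4.1.** *Assume (2.A)–(2.C), (2.2) and (4.1), and let $\hat X=X$. The data and the multipliers can be coupled with a copy $X'$ of $X$, independent of the data, so that the conclusions of Theorems 2.1 and 3.1 hold with $(X',g^*,\gamma^*)$ in place of $(X,g,\gamma)$. If instead $\hat X$ is computed from the data and $\max_{i\le n}|\hat X_i-X_i|=O_P(n^{-1/2})$, the same conclusions hold in probability.*

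Given the data, $X'$ has the true law and $g^*$ has the bootstrap law. For laws of matrix paths, let $\mathcal W$ be the Wasserstein distance with cost $\max_{k\le n}|\cdot|$. Let $\mathcal Q$ be the law of $(\mathbb S_k)_{k\le n}$, and $\mathcal Q^*$ the conditional law of $(\mathbb G_k^*)_{k\le n}$. For $\hat X=X$, Theorem 4.1 gives $E\,\mathcal W(\mathcal Q^*,\mathcal Q)=o(n^{1/2+1/p})$.

**Theorem 4.2.** *For every $p\ge4$ and $\chi>0$ there is a class of scalar processes satisfying (2.A)–(2.C) uniformly such that, for large $n$, every estimator $\hat{\mathcal Q}$ based on $X_1,\dots,X_n$ has*
$$\sup E\,\mathcal W(\hat{\mathcal Q},\mathcal Q)\ge c\,n^{1/2}\max\{n^{1/p}/\log n,\ n^{1/(4\chi+2)}\}.$$
*Moreover, the exponent in (2.5) cannot be lowered uniformly over this class.*

**Comment 4.3.** If $1/2<\chi\le(p-2)/4$, Theorem 4.1 applies with any $p'\in[4,4\chi+2)$ in place of $p$. Hence, for $p\ge4$ and $\chi>1/2$, the minimax exponent for estimating the law of the stochastic integral is
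$$\frac12+\max\Big\{\frac1p,\frac1{4\chi+2}\Big\}.$$

## 5. Application: Unit root testing for multiple time series

Suppose that $y_k=Ry_{k-1}+X_k$ with $y_0=0$, and let $\hat R$ be the least squares estimator. Under $H_0:R=\mathrm{Id}$,
$$n(\hat R-\mathrm{Id})=n\,\mathbb S_n^T\Big(\sum_{k\le n}S_{k-1}S_{k-1}^T\Big)^{-1}.$$
Run the algorithm with $\hat X_k=y_k-y_{k-1}$. Let $T^*$ be the same expression formed from $(G^*,\mathbb G^*)$.

**Corollary 5.1.** *Assume (2.A)–(2.C), (2.2) and (4.1). Let $R=\mathrm{Id}+A/n$ for a fixed matrix $A$, possibly zero. There is a coupling with a random matrix $T^0$, independent of the data and having the null distribution of $n(\hat R-\mathrm{Id})$, such that*
$$T^*-T^0=o_P(n^{1/p-1/2}).$$
*The same holds for the pooled statistic, in which both matrices are replaced by their traces.*

**Comment 5.2.** The drift is omitted in Theorem 7.1 of [11], but it is needed. Indeed, $2\,\mathrm{tr}\,\mathbb S_n=|S_n|^2-\sum|X_k|^2$, and likewise for $g$ without drift. For stationary errors with $\mathrm{tr}\,\Sigma_1\ne E|X_1|^2$, the two numerators thus differ by a term of order $n$.

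## 6. Proofs

### 6.1. Key strategies and conventions

A coupling at the KMT rate anticipates the future, so martingale bounds do not apply to its error. We instead join the series to its Gaussian analogue by a chain of intermediate sequences. Consecutive sequences have the same sums over the members of a partition, and they are coupled separately on each member. Their integrals then differ by a sum of 1-dependent terms.

Several ingredients have earlier sources.

- Replacing terms in stages, with the terms already replaced providing smoothing, goes back to Sakhanenko (1984, [20]).
- Gaussian smoothing on a tree of blocks is also used in [15].
- Lemma 6.3 is in the spirit of Chatterjee (2012, [5]), and identity (6.7) uses the weight of Barker (1965, [1]).
- Lemma 6.5 refines the discrete rough path argument of Davie (2008, [6]).

Fix $m,M$ as in (4.1). We may replace $n$ by the next power of two and take it large. Put $N=n/M$. Then
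$$m^{-\chi}\le(m/n)^{1/2},\qquad M^{-\chi}\le N^{-1/2},\qquad M^{1-p/2}\le N^{-1/2}. \tag{6.1}$$

Let $b\asymp n^\varepsilon$ be a power of two. The letter $\beta$ denotes a constant $C$ times an absolute power of $b$, and may grow from line to line. Constants may depend on $\varepsilon$, but the powers do not. We can therefore fix $\varepsilon$ so small that every $\beta$ below satisfies $\beta^2=o(M/m)$ and $\beta\sqrt M=O(n^{1/p-c})$ for some $c>0$. The letter $\tau$ denotes a sufficiently large sequence with $M^{-1/2}\le\tau=o(M^{1/p-1/2})$.

Write $\|U\|_{s,t}=\|(|U|-t)_+\|_s$. This quantity is convex in $U$ and subadditive in the pair $(U,t)$. Also,
$$\big\|\max_i|U_i|\big\|_s\le t+\Big(\sum_i\|U_i\|_{s,t}^s\Big)^{1/s},\qquad \big\||U||U'|\big\|_2\le t\|U\|_2+\|U\|_4\|U'\|_{4,t}. \tag{6.2}$$

Call two sequences of length $n$ *close*, written $x\simeq x'$, if $\|\mathrm{osc}(x-x')\|_2=o(n^{1/p})$ and, for all dyadic $I$,
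$$\|x_I-x_I'\|_2\le\beta\sqrt M,\qquad \|[x]_I^\circ-[x']_I^\circ\|_2\le\beta(M|I|)^{1/2}.$$
A block sequence $(x_f)_{f\le N}$ is identified with the sequence that equals $\sqrt Mx_f$ at time $fM$ and vanishes elsewhere. Two block sequences are close if, for all dyadic $I\subset[1,N]$,
$$\|\mathrm{osc}(x-x')\|_2\le\beta+C\tau N^{1/p},\qquad \|x_I-x_I'\|_2\le\beta,\qquad \|[x]_I^\circ-[x']_I^\circ\|_2\le\beta|I|^{1/2}. \tag{6.3}$$
Couplings are composed by gluing along their common marginal. The errors then add.

### 6.2. Moment bounds

**Lemma 6.1.** *Let $s\ge2$ and $r>0$. If the $Y_i$ are centered and 2-dependent with $\sum E|Y_i|^2\le t^2$, then*
$$\|\mathrm{osc}\,Y\|_{s,bt}\le C\Big(\sum_i\|Y_i\|_{s,t}^s\Big)^{1/s}+Ctb^{-r}.$$

*Proof.* Split $Y$ into coordinates and into three independent subsequences. The Fuk–Nagaev inequality and Kolmogorov's maximal inequality ([16], Chapter 2) give, for every $r'$ and $x\ge Ct$,
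$$P(\mathrm{osc}\,Y>x)\le C\sum_iP(|Y_i|>x/C)+C(t/x)^{r'}.$$
Integrate against $x^{s-1}$ over $x>bt$, and use $|Y_i|\le2(|Y_i|-t)$ when $|Y_i|>2t$. □

Since $r$ is arbitrary, the last term in the lemma is negligible in every application. The same is true of the excess of a Gaussian variable, or of its square, over $b$.

**Lemma 6.2.** *Assume (2.A), (2.B) and (2.2).*

*(a) $\|\mathrm{osc}_IX\|_p\le C|I|^{1/2}$. If $|I|=l\in\{m,M\}$, then $\|\mathrm{osc}_IX\|_{p,\beta\sqrt l}=o(l^{1/p})$ uniformly in $I$.*

*(b) $\sum_{i\le j-l}|EX_iX_j^T|\le C(1+l)^{-\chi}$. Hence $|\gamma_j|\le C$, and for $I=(s,t]$,*
$$|\gamma_I-E[X]_I|=|ES_sX_I^T|\le C|I|^{1/2}.$$

*(c) Let $J_j=[a_j,j)$, with $a_j$ non-decreasing and $|J_j|\le l\le2|I|$. Then $Q=\sum_{j\in I}X_{J_j}X_j^T$ satisfies $\|Q-EQ\|_2\le C(l|I|)^{1/2}$.*

*(d) Put $\Psi_s=\sum_{j>s}E(X_j|\mathcal F_s)$. Then $\|\Psi_s\|_p\le C$ and $D_i=X_i+\Psi_i-\Psi_{i-1}$. If $U$ is one of $X_{(s,s+l]}$, $\Psi_s$, $\Psi_{s+l}$, then*
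$$\|U-E(U\mid\epsilon_i,\ s-l<i\le s+l)\|_p\le Cl^{1/2-\chi}.$$

*Proof.* Put $\delta_k=\delta_{k,p}+2^{-k}$ for $k\ge0$, and $\delta_k=0$ for $k<0$. Note that $\chi>1/2$.

(a) Write $X_i=\sum_{k\ge0}X_i^{(k)}$, where
$$X_i^{(k)}=E(X_i|\epsilon_{i-k},\dots,\epsilon_i)-E(X_i|\epsilon_{i-k+1},\dots,\epsilon_i).$$
For fixed $k$, these are reversed martingale differences with $L^p$ norm at most $\delta_k$. Burkholder's inequality gives $\|\mathrm{osc}_JX^{(k)}\|_p\le C\delta_k|J|^{1/2}$, which proves the first claim.

For the second, cut $I$ into pieces of length at most $k+1$, all but the last of exactly that length. Their sums are 1-dependent. Apply Lemma 6.1 to these sums, and (6.2) to the oscillations within pieces. This gives
$$\|\mathrm{osc}_IX^{(k)}\|_{p,Cb\delta_k\sqrt l}\le C\delta_k(k+1)^{1/2}l^{1/p}.$$
For fixed $k$, the same argument and uniform integrability show that the left side is $o(l^{1/p})$. Since $\sum\delta_k(k+1)^{1/2}<\infty$, dominated convergence applies.

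(b) Orthogonality of the projections gives $|EX_iX_j^T|\le\sum_s\delta_{i-s}\delta_{j-s}$. Sum over $i$, and then over $j\in I$.

(c) We have
$$Q-Q_{(s)}=\sum_{j\in I}X_{J_j}(X_j-X_{j,(s)})^T+\sum_i(X_i-X_{i,(s)})\sum_{j\in I:\,i\in J_j}X_{j,(s)}^T.$$
The inner sum runs over an interval of length at most $l$. By (a), $\|Q-Q_{(s)}\|_2\le C\sqrt l\sum_{i\in I'}\delta_{i-s}$ for a fixed set $I'$ with $|I'|\le3|I|$. Now use $\|Q-EQ\|_2^2\le\sum_s\|Q-Q_{(s)}\|_2^2$.

(d) For $i\le s$, replacing $\epsilon_i$ changes $U$ by at most $\Theta_{s+1-i,p}$ in $L^p$. Burkholder's inequality gives both bounds, because $\sum_{j>l}\Theta_{j,p}^2\le Cl^{1-2\chi}$. The identity for $D_i$ follows from the definitions. □

### 6.3. A replacement principle

**Lemma 6.3.** *Let $W$ have a density $\pi$ that is the convolution of a non-degenerate Gaussian law and a law with finite second moment. Let $\Omega\succ0$, let $\Pi$ be a projection with $\Pi\Omega=\Omega\Pi^T$, and put $u=W+\Omega\nabla\log\pi(W)$. On an extension of the probability space there are $G\sim N(0,\Omega)$, independent of $W-\Pi W$, and $\bar u$ such that*
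$$\Pi(W-G)=\Pi\bar u,\qquad E\phi(\bar u)\le E\phi(u)\quad\text{for every convex }\phi\ge0.$$

*Proof.* The function $\nabla\log\pi$ is smooth and has at most linear growth ([18], Proposition 2). Hence
$$dW_t=\Pi\Omega\nabla\log\pi(W_t)\,dt+\sqrt2\,\Pi\Omega^{1/2}dB_t$$
has a unique non-exploding solution. Since $\Pi\Omega\Pi^T=\Pi\Omega$, this is a Langevin diffusion for $\pi$ on each translate of the range of $\Pi$. It therefore preserves $\pi$.

Take a stationary version for $t\le0$ with $W_0=W$. The vector $W_t-\Pi W_t$ is constant in $t$, so it is independent of the increments of $B$. Let $u_t=W_t+\Omega\nabla\log\pi(W_t)$. Integrating $d(e^t\Pi W_t)$ gives the required identity with
$$G=\sqrt2\int_{-\infty}^0e^t\Omega^{1/2}dB_t,\qquad \bar u=\int_{-\infty}^0e^tu_t\,dt.$$
Jensen's inequality gives the last claim. □

**Proposition 6.4.** *Cut $[1,N]$ into $K$ dyadic cells $c$ of equal length. Assume the following.*

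1. *$\zeta=(\zeta_c)$ is 1-dependent. The sequence $F$ is centered and 1-dependent, $\|F_f\|_4\le C$, and $F|_c$ is a function of $\zeta_c$.*
2. *Given $\zeta$, the restrictions $Y|_c$ are independent and centered, and the law of $Y|_c$ depends only on $\zeta_c$. Also $\|Y_f\|_4\le C$ and $\|Y_f\|_{p,\beta}\le C\tau$.*
3. *The $Z_f\sim N(0,A_f)$ are independent of each other and of $(\zeta,Y)$. The matrices $\Omega_f\succeq0$ satisfy $|A_f|+|\Omega_f|\le C$. In each cell, $Y_f,A_f,\Omega_f$ vanish outside four fixed indices, $A_c\succeq b^{-1}\mathrm{Id}$, and $\Omega_c\succeq C^{-1}\mathrm{Id}$.*
4. *$|\Omega_w-A_w-\mathrm{Var}\,Y_w|\le Ck^{1/2}$ for every dyadic $w$ consisting of $k$ cells.*

*Then there is a coupling with independent $\Gamma_f\sim N(0,\Omega_f)$, independent of $\zeta$, such that $F+Y+Z$ and $F+\Gamma$ satisfy (6.3) with $K^{1/p}$ in place of $N^{1/p}$.*

*Proof.* **Step 1: the score.** Put $W=Y+Z$. For $w$ consisting of $k$ cells, let $\pi_w$ be the conditional density of $W_w$ given $\zeta$. Set $u_w=W_w+\Omega_w\nabla\log\pi_w(W_w)$. We claim that
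$$\|u_w\|_2\le\beta,\qquad\|u_w\|_4\le\beta k^{1/4},\qquad\|u_w\|_{p,\beta}\le C\tau k^{1/p}. \tag{6.4}$$

Put $z=A_w^{-1}Z_w$ and $\varrho=1+|A_w^{-1/2}Z_w|$. Then $\varrho$ has Gaussian tails and $|z|\le\beta\varrho k^{-1/2}$. Let $E'$ denote conditional expectation given $(W_w,\zeta)$. Since $\nabla\log\pi_w(W_w)=-E'z$,
$$u_w=E'\Big[\sum_{c\subset w}\{Y_c-\mathrm{Var}(Y_c)z\}+(A_w+\mathrm{Var}\,Y_w-\Omega_w)z\Big]. \tag{6.5}$$
The last term in the bracket is at most $\beta\varrho$.

Let $Y'$ be a conditionally independent copy of $Y$ given $\zeta$, independent of $Z$. Put $d_c=Y_c-Y_c'$ and
$$V_c=d_c\tanh(\alpha+\alpha'),\qquad \alpha=\tfrac12d_c^Tz,\qquad \alpha'=\tfrac14d_c^TA_w^{-1}d_c. \tag{6.6}$$
We show that
$$E'Y_c=E'd_c=E'V_c. \tag{6.7}$$
The first equality holds because $Y'$ is conditionally centered. For the second, let $\varphi$ be the density of $Z_w$. Then
$$d_c-V_c=\frac{2d_c\,\varphi(Z_w+d_c)}{\varphi(Z_w)+\varphi(Z_w+d_c)}.$$
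Multiply by a bounded function $\psi(W_w,\zeta)$ and integrate out $Z_w$. With $O=Y_w-Y_c$, the result is
$$2d_c\int\frac{\varphi(x-O-Y_c)\,\varphi(x-O-Y_c')}{\varphi(x-O-Y_c)+\varphi(x-O-Y_c')}\,\psi(x,\zeta)\,dx.$$
This changes sign when $Y_c$ and $Y_c'$ are exchanged, so it has mean zero. This proves (6.7).

Now use
$$|\tanh(\alpha+\alpha')|\le\min\{1,|\alpha|+\sqrt{\alpha'}\},\qquad |\tanh(\alpha+\alpha')-\alpha|\le\alpha^2+\alpha',$$
together with $Ed_cd_c^T=2\mathrm{Var}\,Y_c$. We obtain
$$|V_c|\le|d_c|,\qquad E(|V_c|^2|Z)\le\beta\varrho^2/k,\qquad |E(V_c|Z)-\mathrm{Var}(Y_c)z|\le\beta\varrho^2/k.$$
Thus $u_w=E'U$, where $U$ differs from $\sum_c\{V_c-E(V_c|Z)\}$ by at most $\beta\varrho^2$. Given $Z$, these summands are 1-dependent. The variance bound, Rosenthal's inequality, and Lemma 6.1 with $t=\beta\varrho^2$ give the three bounds in (6.4) for $U$. Jensen's inequality transfers them to $u_w$.

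**Step 2: the chain.** Choose partitions $\mathcal P_0,\dots,\mathcal P_J$, each into dyadic intervals of equal length. Here $\mathcal P_0$ consists of the cells, $\mathcal P_J=\{[1,N]\}$, and each step merges at most $b$ members. Thus $J\le C$. For such a partition $\mathcal P$, define
$$x_f^{\mathcal P}=F_f+\Gamma_f+\Omega_f\Omega_w^{-1}(W_w-\Gamma_w),\qquad f\in w\in\mathcal P,$$
where the $\Gamma_f\sim N(0,\Omega_f)$ are independent of each other and of $(\zeta,(W_w)_{w\in\mathcal P})$. The chain is
$$F+W,\quad x^{\mathcal P_0},\ \dots,\ x^{\mathcal P_J},\quad F+\Gamma.$$

We couple each consecutive pair $(x,x')$, keeping $\zeta$ fixed. Put $h=x-x'$ and $H_I=\sum_{f\in I}|h_f|$. The coupling will come with a partition $\mathcal V$ having two properties.

(A) If $\mathcal V$ has more than one member, then $h_v=0$ for all $v\in\mathcal V$, and the restrictions $(x,x')|_v$ are 1-dependent.

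(B) For dyadic $I\subset v\in\mathcal V$, with $k_v$ the number of cells in $v$,
$$\|H_I\|_2\le\beta,\qquad\|H_I\|_4\le\beta|I|^{1/4},\qquad\|H_v\|_{p,\beta}\le C\tau k_v^{1/p}.$$

For the first pair, take $\mathcal V=\mathcal P_0$ and $\Gamma$ independent of everything else. Then $h_c=0$ and $H_c\le C\sum_{f\in c}(|Y_f|+|Z_f|+|\Gamma_f|)$. This gives (A) and (B).

For the pair $(x^{\mathcal P_j},x^{\mathcal P_{j+1}})$, take $\mathcal V=\mathcal P_{j+1}$. Conditionally on $\zeta$, and independently for each $v\in\mathcal V$, apply Lemma 6.3 to $(W_w)_{w\subset v}$, where $w\in\mathcal P_j$. Use
$$\Omega=\mathrm{diag}(\Omega_w),\qquad(\Pi x)_w=x_w-\Omega_w\Omega_v^{-1}\sum_{w'\subset v}x_{w'}.$$
The conditional density is a product, so $u=(u_w)_{w\subset v}$. The resulting vectors $G_w\sim N(0,\Omega_w)$ are independent of each other and of $(\zeta,(W_v)_{v\in\mathcal V})$.

Take a fresh independent $\Gamma$ to build $x^{\mathcal P_j}$, and put
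$$\Gamma_f'=\Gamma_f+\Omega_f\Omega_w^{-1}(G_w-\Gamma_w).$$
Then $\Gamma'$ has the law of $\Gamma$ and is independent of $(\zeta,(W_v)_{v\in\mathcal V})$. Build $x^{\mathcal P_{j+1}}$ from $\Gamma'$. Subtraction gives
$$h_f=\Omega_f\Omega_w^{-1}(\Pi\bar u)_w,\qquad f\in w.$$
Hence $h_v=0$. The construction on $v$ uses only $(\zeta_c)_{c\subset v}$ and randomness independent across $v$. So (A) holds.

If each $w$ has $k$ cells, assumption 3 gives
$$H_I\le C\min(1,|I|/k)\sum_{w\subset v}|\bar u_w|.$$
By convexity, we may replace $\bar u$ by $u$ in proving (B). There are at most $b$ terms, so (6.4) gives the first two bounds. The third follows from Lemma 6.1 applied to the 1-dependent variables $|u_w|-E|u_w|$.

For the last pair, take $\mathcal V=\mathcal P_J$ and apply Lemma 6.3 to $W_{[1,N]}$ with $\Pi=\mathrm{Id}$. With $\Gamma'$ as above and $x'=F+\Gamma'$, we get $h_f=\Omega_f\Omega_{[1,N]}^{-1}\bar u$. Property (B) follows in the same way.

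**Step 3: the errors.** By (A), $\mathrm{osc}\,h\le2\max_vH_v$. Each dyadic interval either lies in a member of $\mathcal V$ or is a union of members. Hence (B) and (6.2) give the first two bounds in (6.3). They also give $\|\mathrm{osc}_Ih\|_4\le\beta|I|^{1/4}$ for every dyadic $I$.

By Lemma 6.1, the last sequence $x=F+\Gamma$ satisfies
$$\|\mathrm{osc}_Ix\|_{4,\beta|I|^{1/2}}\le\beta|I|^{1/4}.$$
Going backwards through the bounded number of links, every sequence in the chain satisfies this bound.

For dyadic $I\subset v$, we have $|[x]_I-[x']_I|\le H_I(\mathrm{osc}_Ix+\mathrm{osc}_Ix')$. The product inequality in (6.2) gives
$$\|[x]_I-[x']_I\|_2\le\beta|I|^{1/2}.$$
If $I$ is a union of several members, then (A) gives
$$[x]_I-[x']_I=\sum_{v\subset I}([x]_v-[x']_v).$$
The summands are 1-dependent, so the centered sum has second moment at most $C\sum_v\beta^2|v|$. This is the third bound in (6.3). Gluing the links along $(\zeta,x)$ finishes the proof. □

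### 6.4. Proof of Theorem 2.1

**Step 1: blocking.** A sequence $x$ is close to the block sequence $M^{-1/2}x_{L_f}$ if
$$\big\|\max_f\mathrm{osc}_{L_f}x\big\|_2=o(n^{1/p}),\quad\|x_I\|_4\le C|I|^{1/2},\quad\|[x]_I\|_2\le C|I|,\quad\Big\|\sum_{L_f\subset I}[x]^\circ_{L_f}\Big\|_2\le C(M|I|)^{1/2}. \tag{6.8}$$
Indeed, the two middle bounds handle $|I|<M$. For $|I|\ge M$ the sums agree, and the centered iterated sums differ by the last expression. These bounds hold for $X$ by Lemma 6.2 and (6.2). They hold for $g$ by independence, since $|\Sigma_i|\le C$.

**Step 2: martingale approximation.** Put $x_f=M^{-1/2}X_{L_f}$, $x_f'=M^{-1/2}D_{L_f}$ and $\psi_f=M^{-1/2}\Psi_{fM}$. Then $x_f'-x_f=\psi_f-\psi_{f-1}$, which gives the first two bounds in (6.3). For $I=(s,t]$,
$$[x']_I-[x]_I=\sum_{f\in I}(\psi_{f-1}-\psi_s)x_f'^T+\sum_{f\in I}x_f(\psi_t-\psi_f)^T.$$
The first sum is a martingale. That sum and $x_I\psi_t^T$ have $L^2$ norm at most $C|I|^{1/2}$.

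In the remaining sum $\sum x_f\psi_f^T$, replace each factor by its conditional expectation given $(\eta_{f-1},\eta_f)$, where $\eta_f=(\epsilon_i)_{i\in L_f}$. By Lemma 6.2(d) and (6.1), this costs at most $C|I|N^{-1/2}\le C|I|^{1/2}$. The new products are 1-dependent, so their centered sum also has norm at most $C|I|^{1/2}$. Thus $x\simeq x'$.

Next let $\xi_f=E(x_f'|\eta_{f-1},\eta_f)$. Then $E(\xi_f|\eta_{f-1})=0$ and $\|\xi_f-x_f'\|_4\le CN^{-1/2}$. Both sequences are martingale differences for $(\mathcal F_{fM})$, so $h=x'-\xi$ has $\|\mathrm{osc}\,h\|_4\le C$. Moreover,
$$[x']_I-[\xi]_I=\sum_{f\in I}\big(h_{(s,f)}x_f'^T+\xi_{(s,f)}h_f^T\big)$$
has orthogonal summands with bounded $L^2$ norms. Thus $x'\simeq\xi$.

Put $\bar\Sigma_f=\Sigma_{L_f}/M=\mathrm{Var}\,x_f'$. By Lemma 6.2, Jensen's inequality and (2.C),
$$\|\xi_f\|_4\le C,\qquad\|\xi_f\|_{p,\beta}\le C\tau,\qquad|\mathrm{Var}\,\xi_f-\bar\Sigma_f|\le CN^{-1/2},\qquad\bar\Sigma_f\succeq\tfrac34\lambda\,\mathrm{Id}.$$

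**Step 3: replacement in stages.** Write $N=2^\nu$, and let $\mathcal A_r$ be the set of multiples of $2^r$ in $[1,N]$. Put
$$\xi_f^r=E(\xi_f\mid\eta_i,\ i\notin\mathcal A_r),\qquad x^r=\xi^r+Z^r.$$
Here the $Z_f^r\sim N(0,\mathrm{Var}\,\xi_f-\mathrm{Var}\,\xi_f^r)$ are independent of each other and of the innovations. Each $\xi^r$ is a 1-dependent martingale difference sequence, and $\xi_f^r=0$ for $f\in\mathcal A_r$. Thus $x^0$ is Gaussian. Also $x^\nu$ differs from $\xi$ only in its last term, so $x^\nu\simeq\xi$.

For $r\ge1$, apply Proposition 6.4 with cells of length $2^r$ and
$$F=\xi^{r-1},\qquad Y=\xi^r-\xi^{r-1},\qquad Z=Z^r,\qquad\Omega_f=\mathrm{Var}\,\xi_f-\mathrm{Var}\,\xi_f^{r-1}.$$
Take $\zeta_c=(\eta_i)_{i\in c\setminus\mathcal A_{r-1}}$, and include $\eta_0$ in the first cell.

We check the assumptions. Each cell contains exactly one index $j\in\mathcal A_{r-1}\setminus\mathcal A_r$. The index preceding the cell is $0$ or belongs to $\mathcal A_r$. Hence $F|_c$ depends only on $\zeta_c$, and $Y|_c$ only on $(\zeta_c,\eta_j)$. Also $E(Y|\zeta)=0$.

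Within the cell, $Y$ is supported on $\{j,j+1\}$, and $A_f$ vanishes except at the first and last indices. At the last index, $A_f=\mathrm{Var}\,\xi_f\succeq\frac12\lambda\,\mathrm{Id}$. Finally, $\Omega_f=A_f+\mathrm{Var}\,Y_f$ and the $Y_f$ are uncorrelated, so the difference in assumption 4 is zero.

The proposition therefore couples $x^r$ with $x^{r-1}$. Since $\nu\le Cb$ and $\sum_r(N2^{-r})^{1/p}\le CN^{1/p}$, adding the errors gives $x^\nu\simeq x^0$. One more application, with singleton cells, $F=Y=0$ and $\Omega_f=\bar\Sigma_f$, couples $x^0$ with the normalized block sums of $g$. Hence $X\simeq g$.

**Step 4: conclusion.** Put $e_I=[X]_I-[g]_I-\gamma_I$. By Lemma 6.2(b), for all dyadic $I$,
$$\|\mathrm{osc}(X-g)\|_2=o(n^{1/p}),\qquad\|X_I-g_I\|_2\le\beta\sqrt M,\qquad\|e_I\|_2\le\beta(M|I|)^{1/2}. \tag{6.9}$$
We also have
$$\|X_I\|_4+\|g_I\|_4\le C|I|^{1/2},\qquad\|[X]_I\|_2+\|[g]_I\|_2+\|\gamma_I\|_2\le C|I|. \tag{6.10}$$
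Bound (2.4) is immediate.

Write $[1,k]$ as a union of dyadic intervals of distinct lengths. Expanding the iterated sums over these intervals gives
$$|\mathbb S_k-\mathbb G_k|\le\sum_\ell\max_{|I|=2^\ell}|e_I|+\mathrm{osc}(X-g)\sum_\ell\max_{|I|=2^\ell}(|X_I|+|g_I|).$$
The first sum has mean at most $\beta\sqrt{Mn}\log n$. The second sum has $L^4$ norm at most $C\sum_\ell(n2^{-\ell})^{1/4}2^{\ell/2}\le C\sqrt n$. This proves (2.5). □

### 6.5. Proof of Theorem 3.1

We first prove a deterministic bound. Given vectors $x_k$ and matrices $c_k$, put $\mathbf x_I=[x]_I+c_I$ and consider
$$y_k=y_{k-1}+V(y_{k-1})x_k+V^{(2)}(y_{k-1})c_k.$$
Primes refer to a second input with the same initial point. For dyadic $I$, put
$$d_I=|x_I-x_I'|,\qquad\epsilon_I=|\mathbf x_I-\mathbf x_I'|,\qquad s_I=|x_I|+|x_I'|+|\mathbf x_I|^{1/2}+|\mathbf x_I'|^{1/2}.$$
Set $\kappa_K=s_K$ for singletons. If $K$ has left half $I$ and right half $J$, set
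$$\kappa_K^3=s_K^3+\tfrac54(\kappa_I^3+\kappa_J^3),\qquad\omega_K=\kappa_K^2(d_I+d_J)+\kappa_K(\epsilon_I+\epsilon_J).$$

**Lemma 6.5.** *If $\kappa_{[1,n]}$ and the derivatives of $V$ of orders $0$ to $3$ are bounded by $\Lambda$, then*
$$\max_{k\le n}|y_k-y_k'|\le C_\Lambda\Big\{\mathrm{osc}(x-x')+\sum_\ell\max_{|I|=2^\ell}\epsilon_I+\sum_K\omega_K\Big\}.$$

*Proof.* Let $\Phi_I=\mathrm{id}+\phi_I$ be the solution map over $I$, and put $\mathcal R_I=\phi_I-Vx_I-V^{(2)}\mathbf x_I$. This vanishes for singletons. Let $Q(y,u)=V(y+u)-V(y)-DV(y)u$. Since $\mathbf x_K=\mathbf x_I+\mathbf x_J+x_Ix_J^T$,
$$\mathcal R_K=\mathcal R_I+\mathcal R_J\circ\Phi_I+\big\{DV\,(V^{(2)}\mathbf x_I+\mathcal R_I)+Q(\cdot,\phi_I)\big\}x_J+\big\{V^{(2)}\circ\Phi_I-V^{(2)}\big\}\mathbf x_J. \tag{6.11}$$

Let $r_I$ and $t_I$ be the $C^1$ norms of $\mathcal R_I$ and $\phi_I$. Then $t_I\le C(s_I+s_I^2+r_I)$. We have $|Q|+|\partial_yQ|\le C|u|^2$ and $|\partial_uQ|\le C|u|$, so (6.11) gives
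$$r_K\le r_I+r_J+t_Ir_J+C(s_I^2+r_I+t_I^2)s_J+Ct_Is_J^2.$$

Suppose that $\kappa_K\le1/B\le1$ and that $r\le B\kappa^3$ holds for both halves. Then $r_K\le(\frac45B+C)\kappa_K^3$, with $C$ independent of $B$. For large $B$, induction gives $r_K\le B\kappa_K^3$ whenever $\kappa_K\le1/B$.

Now $\kappa$ decreases by a factor of at least $(5/4)^{1/3}$ in each generation. The remaining intervals therefore lie in the first $C_\Lambda$ generations. Consequently $r_K\le C_\Lambda\kappa_K^3$ and $t_K\le C_\Lambda\kappa_K$ for all $K$.

Put $\rho_I=\sup|\mathcal R_I-\mathcal R_I'|$, so that $\sup|\phi_I-\phi_I'|\le C(d_I+\epsilon_I)+\rho_I$. Subtracting the two versions of (6.11) gives
$$\rho_K\le(1+C_\Lambda\kappa_K)(\rho_I+\rho_J)+C_\Lambda\omega_K.$$
The product of the factors $1+C_\Lambda\kappa$ along any branch is bounded. Hence $\rho_K\le C_\Lambda\sum_{K'\subset K}\omega_{K'}$.

Finally, split $[1,k]$ into consecutive dyadic intervals $I_j$ of decreasing lengths. Then $\sum_j\kappa_{I_j}\le C\Lambda$. Let $y^j$ and $y'^j$ be the solutions at their right endpoints. Over $I_j$, the difference of the solutions changes by
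$$V(y'^{j-1})(x-x')_{I_j}+O\big(\kappa_{I_j}|y^{j-1}-y'^{j-1}|+\epsilon_{I_j}+\rho_{I_j}\big).$$
Since $\sum_j|y'^j-y'^{j-1}|\le C_\Lambda$, summation by parts bounds the partial sums of the first term by $C_\Lambda\mathrm{osc}(x-x')$. The discrete Gronwall inequality finishes the proof. □

To prove the theorem, apply the lemma to the fields $(V,\mu)$ and the inputs
$$x_k=(n^{-1/2}X_k,\,n^{-1}),\qquad x_k'=(n^{-1/2}g_k,\,n^{-1}).$$
Take $c_k=0$, and let $c_k'$ be $\gamma_k/n$ padded with zeros. By (6.10), $\|s_I\|_4\le C(|I|/n)^{1/2}$. Since $2\cdot\frac54<2^{3/2}$, it follows that $\|\kappa_K\|_4\le C(|K|/n)^{1/2}$.

Put $a_n=\beta(M/n)^{1/2}$. By (6.9), $\|d_I\|_2\le a_n$ and $\|\epsilon_I\|_2\le a_n(|I|/n)^{1/2}$. For the entries involving the time coordinate, we split partial sums into dyadic pieces and absorb a logarithm into $\beta$.

Thus $E\omega_K\le Ca_n|K|/n$, and both sums in Lemma 6.5 have mean $O(a_n\log n)=o(n^{1/p-1/2})$. The oscillation term is covered by (6.9). As $\kappa_{[1,n]}=O_P(1)$, the simultaneous bound follows.

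For general $C^3$ coefficients, multiply them by a smooth cutoff equal to one on the ball of radius $\Lambda+2$. On the event $\max_k|z_k|\le\Lambda$, this does not alter $z$. Outside an event of vanishing probability, the modified $y$ stays within distance one of $z$, so it is unaltered too. Let $\Lambda\to\infty$. □

### 6.6. Proof of Theorem 4.1

It suffices to prove (6.9) and (6.10) for $(X',g^*,\gamma^*)$, since the preceding conclusions use nothing else. We may assume that $\max_i|\hat X_i-X_i|\le bn^{-1/2}$, by replacing $\hat X$ with $X$ on the event where this fails.

We run the algorithm on all $N$ blocks, with $\hat X_i=X_i$ beyond the sample. Once (6.10) is known, setting $g^*$ and $\gamma^*$ to zero on one block preserves (6.9).

**Step 1: the drift.** Let $I$ be dyadic with $|I|\ge M$. For $\hat X=X$, Lemma 6.2(b),(c) and (6.1) give
$$\|\hat\gamma_I-\gamma_I\|_2\le C(m|I|)^{1/2}+C|I|m^{-\chi}\le C(m|I|)^{1/2}.$$
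Passing to residuals adds at most $\beta|I|(m/n)^{1/2}$. To see this, sum each mixed term first over the index carried by $X$, and apply Lemma 6.2(a). Taking $I=L_f$ shows that $\|\gamma_k^*\|_2\le C$. Therefore
$$\|\gamma_I^*-\gamma_I\|_2\le C(M|I|)^{1/2}\qquad\text{for all dyadic }I. \tag{6.12}$$

**Step 2: localized covariance estimates.** Define $\tilde\Delta_f$ and $\tilde\sigma_f$ by replacing $\hat X_{B_j}$ with the conditional expectation of $X_{B_j}$ given the innovations in $((j-2)m,jm]$. The pairs $(\tilde\Delta_f,\tilde\sigma_f)$ are 1-dependent, and $\|\tilde\sigma_f\|_4\le C$. By Lemma 6.2(d),
$$\|\hat\Delta_f-\tilde\Delta_f\|_2\le\beta(m/n)^{1/2}\le CN^{-1/2}.$$
Raising the eigenvalues is the projection onto a convex set, so it is 1-Lipschitz. The matrix square root is $1/2$-Hölder. Above the floor, it is also Lipschitz with constant $\sqrt{\log n}$. Hence
$$\|\hat\sigma_f-\tilde\sigma_f\|_2\le\beta N^{-1/2},\qquad\|\hat\sigma_f-\tilde\sigma_f\|_4\le CN^{-1/4}. \tag{6.13}$$

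Let $w$ be an interval of $k$ large blocks, covering the time interval $I$. Lemma 6.2(b),(d) gives
$$ME\tilde\Delta_w=\mathrm{Var}\,X_I+O(|I|^{1/2}+|I|N^{-1/2}),\qquad\mathrm{Var}\,X_I=\Sigma_I+O(|I|^{1/2}).$$
Consequently,
$$|E\tilde\Delta_w-\bar\Sigma_w|\le C(k/M)^{1/2}+CkN^{-1/2}. \tag{6.14}$$
In particular, $E\tilde\Delta_f\succeq\frac12\lambda\,\mathrm{Id}$.

Put $q=M/m$ and $\Xi=|\tilde\Delta_f-E\tilde\Delta_f|$. The matrix $\tilde\Delta_f$ is an average of $q$ terms that are 2-dependent and bounded in $L^2$. By Lemma 6.2(a), each has $\|\cdot\|_{p/2,\beta}=o(m^{2/p-1})$. Lemma 6.1 with $t=C\sqrt q$ gives
$$\|\Xi\|_{p/2,\lambda/8}=o(q^{2/p-1}m^{2/p-1})=o(M^{2/p-1}).$$
The floor changes $\tilde\Delta_f$ only when $\Xi>\lambda/4$, and then by at most $\Xi$. Also $|\tilde\sigma_f|^2\le C(1+\Xi)$. By (6.1),
$$|E\tilde\sigma_f^2-E\tilde\Delta_f|\le CM^{1-p/2}\le CN^{-1/2},\qquad\|\tilde\sigma_f\|_{p,C}\le C\tau. \tag{6.15}$$

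**Step 3: reduction to localized blocks.** We check (6.8) for $g^*$. The last three bounds follow from $\|\hat\sigma_f\|_4\le C$ and conditional orthogonality. For the first, put $O_f=M^{-1/2}\mathrm{osc}_{L_f}Z^*$. This has Gaussian tails and is independent of the data. By (6.15), $\||\tilde\sigma_f|O_f\|_{p,\beta}\le C\tau$. Then (6.2) and (6.13) give
$$\big\|\max_f|\hat\sigma_f|O_f\big\|_2\le\beta+C\tau N^{1/p},$$
as required. Thus $g^*\simeq(\hat\sigma_f\bar Z_f)$, where $\bar Z_f=M^{-1/2}Z^*_{L_f}$.

Next compare this sequence with $W_f=\tilde\sigma_f\bar Z_f$. Doob's inequality and (6.13) give the first two bounds in (6.3). For the third, put
$$U_1=\sum_{f\in I}|\hat\sigma_f-\tilde\sigma_f|^2,\qquad U_2=\sum_{f\in I}|\tilde\sigma_f|^2.$$
By conditional orthogonality, the difference of the iterated sums has second moment at most $CE(U_1^2+U_1U_2)$. We have
$$EU_1\le\beta,\qquad EU_1^2\le C|I|,\qquad EU_2\le C|I|,\qquad\mathrm{Var}\,U_2\le C|I|.$$
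Writing $EU_1U_2=EU_1\,EU_2+\mathrm{Cov}(U_1,U_2)$ bounds that moment by $\beta|I|$. Hence $g^*\simeq W$.

**Step 4: removing the estimation error.** Apply Proposition 6.4 with singleton cells and
$$\zeta_f=\tilde\sigma_f,\qquad F=0,\qquad A_f=\mathrm{Id}/\log n,\qquad Y_f=(\tilde\sigma_f^2-A_f)^{1/2}Z_f',\qquad\Omega_f=\bar\Sigma_f,$$
where the $Z_f'$ are fresh standard normal vectors. The assumptions follow from (6.14) and (6.15). The pair $(\zeta,Y+Z)$ has the law of $(\zeta,W)$.

Generate $\Gamma$ from its conditional law given $(\zeta,W)$ in this coupling. The conditional law of $W$ given the innovations depends only on $\zeta$. Hence $\Gamma$ is independent of all the innovations.

The sequence $\Gamma$ has the law of the normalized block sums of $g$. Generate $X'$ from $\Gamma$ by the coupling of Theorem 2.1, using fresh randomness. Then $X'$ is independent of the data, and $g^*\simeq W\simeq\Gamma\simeq X'$. Since $E[g^*]_I=0$, Lemma 6.2(b) and (6.12) give (6.9). The bounds in (6.10) were established in Steps 1 and 3. □

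### 6.7. The remaining proofs

*Proof of Proposition 2.3.* Let $g^1,g^2\in\mathbb R^n$ be the two coordinate sequences of the increments of $G$. Put $a_j=\sum_{i<j}g_i^1$. The $(1,2)$ entry of $\mathbb G_n$ is $\langle a,g^2\rangle$.

Let $\Pi$ project onto the $\sqrt n$ Haar vectors with dyadic supports of length $\sqrt n$. The corresponding coefficients of $a$ are i.i.d. centered Gaussian variables with variance of order $n$. Thus $|\Pi a|$ is of exact order $n^{3/4}$ with probability tending to one. The partial sums of $v=\Pi a/|\Pi a|$ are uniformly $O_P(\sqrt{\log n})$.

Define $G'$ by keeping $g^1$ and replacing $g^2$ with $g^2-2\langle v,g^2\rangle v$. Given $g^1$, this is a reflection, so $G'$ is a standard Gaussian walk. The variable $\langle v,g^2\rangle$ is standard normal, and the $(1,2)$ entries of the integrals differ by $2\langle v,g^2\rangle|\Pi a|$. Both claims follow. □

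*Proof of Theorem 4.2.* Suppose that two sample laws have total variation distance at most $1/2$, and that $\mathcal W(\mathcal Q_0,\mathcal Q_1)\ge\delta$. By the triangle inequality, every estimator has risk at least $\delta/4$ under one of them. We use two pairs for each $n$.

First compare Gaussian white noise $\epsilon_i$ with
$$X_i=\epsilon_i+\frac al\sum_{j=1}^l\epsilon_{i-j},\qquad l=\lceil n^{1/(2\chi+1)}\rceil,\qquad a=cl^{-\chi}.$$
These processes satisfy (2.A)–(2.C) uniformly. The variance is $1+a^2/l$. The autocovariances at lags $1,\dots,l$ lie in $[a/l,2a/l]$, and the later ones vanish. The squared Frobenius distance between the two covariance matrices is at most $Cna^2/l\le Cc^2$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. The means of $\mathbb S_n$ differ by at least $(n-l)a\asymp n^{1/2+1/(4\chi+2)}$, and this difference is a lower bound for $\mathcal W$.

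Second, compare i.i.d. random signs with the sequence in which each sign is independently multiplied by $u=n^{1/p}/\log n$ with probability $1/(2n)$. The total variation distance is at most $1/2$. The $p$th powers are uniformly integrable because $u^p/n\to0$.

The functional $\max_k|\mathbb S_k-\mathbb S_{k-1}|=\max_k|S_{k-1}X_k|$ is 2-Lipschitz. Under the first law, its mean is $O(\sqrt n)$. Under the second, with probability bounded below, the first large value occurs at a time $k>n/2$ at which $|S_{k-1}|\ge c\sqrt n$. The mean is then at least $cu\sqrt n$, which proves the other lower bound.

For the Gaussian analogue, the same functional has mean $O(\sqrt{n\log n})$. This proves the assertion about (2.5). □

*Proof of Corollary 5.1.* Summation by parts gives $\max_k|y_k|=O_P(\sqrt n)$. Hence $\hat X_k-X_k=Ay_{k-1}/n$ is uniformly $O_P(n^{-1/2})$, and Theorem 4.1 applies. Define $T^0$ from $X'$. The numerators divided by $n$, and the denominators divided by $n^2$, are bounded in probability. They differ from their bootstrap versions by $o_P(n^{1/p-1/2})$.

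It remains to bound the inverse of the denominator. Every subsequence has a further subsequence along which $n^{-1}\sum_{i\le nt}\Sigma_i$ converges uniformly in $t$. By (2.C), the limit has positive definite increments. By (2.4), $n^{-2}\sum S_{k-1}S_{k-1}^T$ converges in law along it to $\int_0^1B_tB_t^Tdt$, where $B$ is a continuous Gaussian process with non-degenerate independent increments. This matrix is almost surely positive definite, because $B_{1/d},\dots,B_1$ are almost surely linearly independent. The inverse is therefore $O_P(1)$, which proves both assertions. □
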